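# Logarithmically Many Particles Can Replace the Alive Particle Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alive particle filter approximates a Feynman–Kac model with indicator potentials by storing about $N$ surviving particles, and $N$ typically grows at least linearly with the horizon $n$. We show that almost all of this memory can be exchanged for a polynomial amount of simulation. Suppose that, with probability $1-\varepsilon$, the alive filter estimates every normalizing constant up to time $n$ with relative error at most $\varepsilon\le 1/100$. Then a nested version attains error $O(\varepsilon)$ while storing only $O(\log(nN/\varepsilon))$ particles and a table of scalars. Its estimate is unbiased, and with high probability its cost is polynomial in $1/\varepsilon$ and in the cost of the alive filter. No mixing or moment condition is needed.

The logarithm is optimal among all algorithms that restart the simulator only from stored states and cannot replay its randomness. For these algorithms we also treat models whose one-step survival probabilities are at least $1/4$, and whose survival probabilities from different states agree within a factor $\kappa\in[8,n]$. The least number of particles that permits polynomial cost is then of order $\log n/\log(2\log n/\log\kappa)$. For fixed $\kappa$ and a fixed number $S$ of particles, the optimal cost is $\exp(\Theta(n^{1/S}))$.

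**Key Words:** Particle Filters, Feynman–Kac Formulae, Time–Memory Trade-offs.

## 1 Introduction

Consider a Markov chain $(X_t)_{t\ge0}$ on measurable spaces $\mathsf E_t$, started at $x_0$, whose kernels $M_t$ can be simulated but not evaluated. The chain is killed at time $t$ unless it lies in a given set $\mathsf B_t$. The *normalizing constant* and the *filter* are

$$
Z_t=\mathbb P(X_1\in\mathsf B_1,\dots,X_t\in\mathsf B_t),\qquad
\hat\eta_t(\varphi)=\mathbb E[\varphi(X_t)\mid X_1\in\mathsf B_1,\dots,X_t\in\mathsf B_t].
$$

We assume $Z_n>0$ throughout. These quantities arise in:

- approximate Bayesian computation (ABC) for hidden Markov models;
- inference for exactly observed jump processes;
- rare-event simulation.

The alive particle filter (Le Gland & Oudjane 2006; Amrein & Künsch 2011; Jasra et al. 2013) simulates at each time until $N$ particles have survived. Jasra et al. (2013) prove that their estimate of $Z_n$ is unbiased. Under strong mixing, they control its relative variance by taking $N$ proportional to $n$. The same scaling appears for standard filters (Cérou et al. 2011; Bérard et al. 2014) and in the tuning advice of Sherlock et al. (2026).

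The parameter $N$ sets both the amount of simulation and the number of states held in memory. This article asks how many states really have to be held. In the model of computation of Section 2.1, we prove the following.

1. On any model where the alive filter with parameter $N$ is accurate at all times up to $n$, storing $O(\log(nN))$ particles gives comparable accuracy and an unbiased estimate, with polynomial overhead. The order of this bound cannot be improved in the worst case.
2. Suppose that one-step survival probabilities are at least $1/4$, and that survival probabilities from different states agree within a factor $\kappa\in[8,n]$. Then order $\log n/\log(2\log n/\log\kappa)$ particles are necessary and sufficient for polynomial cost.
3. For that class with $\kappa$ fixed, the threshold lies asymptotically between $\frac12\log n/\log\log n$ and $\log n/\log\log n$. With a fixed number $S$ of particles, the optimal cost is $\exp(\Theta(n^{1/S}))$.

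Several earlier methods limit memory. Jun & Bouchard-Côté (2014) replay random seeds so as to store only the particles that survive resampling. The particle cascade of Paige et al. (2014) is unbiased and runs under a memory cap, but comes with no bound on the accuracy lost through the cap. Depth-first splitting (Grassberger 1997) and backtracking (Sinclair & Jerrum 1989) keep an ancestral line, which can contain $n$ states.

The closest published lower bound that we know is due to Golowich et al. (2026). They show that *myopic* filters, which never use information from later steps, need $\Omega(\log n/\log\log n)$ particles for a related sampling problem, and they ask whether looking ahead helps. Our lower bound permits arbitrary look-ahead and restarts. Our algorithm uses both and attains that order.

The construction borrows the nesting of samplers from Naesseth et al. (2015), and uses the classical devices of splitting and Russian roulette. The trade-off is reminiscent of checkpointing for deterministic computations (Griewank 1992).

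Section 2 describes the setting and the algorithm. Section 3 states and proves the results, and Section 4 lists open questions. Three appendices contain the technical lemmas.

## 2 Motivating Example and Algorithm

### 2.1 Motivating Example

In ABC for a hidden Markov model, $X_t$ consists of a latent state and a simulated observation. The set $\mathsf B_t$ requires that observation to be close to the datum $y_t$, so $Z_n$ is proportional to the ABC likelihood. When the latent state is a large field or a running program, each particle is a full snapshot of the simulator.

We therefore count snapshots. An *algorithm with $S$ slots* can store at most $S$ pairs $(t,x)$ with $x\in\mathsf B_t$, where $\mathsf B_0=\{x_0\}$. It may:

- load $(0,x_0)$ into a slot, copy one slot to another, or empty a slot;
- make a *call* on a slot holding $(t,x)$ with $t<n$. This draws $X\sim M_{t+1}(x,\cdot)$ with fresh randomness. The slot then holds $(t+1,X)$ if $X\in\mathsf B_{t+1}$, and is emptied otherwise.

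The algorithm sees every simulated value, may randomize, and has unrestricted side memory. It has no other access to the kernels. Its cost is the number of calls.

### 2.2 Alive Filter

At time $t$, the alive filter repeatedly picks one of its retained particles uniformly at random and simulates a child. It stops at the $N$th surviving child, after $T_t$ calls, and retains the first $N-1$ survivors $x_t^1,\dots,x_t^{N-1}$. At time 1 every parent is $x_0$. Its estimate of $Z_t$ is $Z_t^N=\prod_{s\le t}(N-1)/(T_s-1)$.

Proposition 3.1 of Jasra et al. (2013) gives, for bounded measurable $\varphi$,

$$
\mathbb E\Big[\frac{Z_t^N}{N-1}\sum_{i=1}^{N-1}\varphi(x_t^i)\Big]=Z_t\hat\eta_t(\varphi).\tag{1}
$$

By passing to the chain of paths, (1) also applies to functions of the ancestral lines.

We also use the following facts about inverse sampling; see Appendix C of that paper. Run i.i.d. trials with hit probability $p>0$ until the $N$th hit, where $N\ge3$, and let $T$ be the number of trials. The hits are i.i.d. and independent of $T$. The average of an integrable function over the first $T-1$ trials is unbiased. Finally, $\hat p=(N-1)/(T-1)$ satisfies

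$$
\mathbb E[\hat p]=p,\qquad \mathbb E[\hat p^2]\le\frac{N-1}{N-2}\,p^2.\tag{2}
$$

### 2.3 Nested Alive Filter

The algorithm repeatedly replaces the model by one with fewer intermediate stops. We first describe a class of models that is closed under this operation.

A *system* has a set of states, each carrying a time in $\{0,\dots,r\}$. There is a single start $o$ at time 0. The states at time $r$ form the *terminal* set $\partial$, and the remaining states are *interior*. The system also has:

- a known weight $b>0$ on non-terminal states;
- a sub-Markov kernel $K$ that strictly increases time, vanishes on $\partial$, and can be simulated. A draw from $K$ may *fail*.

Put $Q=bK$ and $g=Q(1)$. Put $P=Q/g$ where $g>0$, and $P=0$ elsewhere.

Fix integers $\lambda\ge8$ and $R\ge1$. We use two operations at a non-terminal state $y$.

- A *probe* makes $\mathrm{Poisson}(Rb(y))$ draws from $K(y,\cdot)$ and returns $H$, the number of successes divided by $R$. Thus $RH\sim\mathrm{Poisson}(Rg(y))$.
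- A *retry* draws from $K(y,\cdot)$ until the first success. Its output has law $P(y,\cdot)$.

The *reduction* of the system is a new system $(b',K')$ with the same terminal set and with start $(o,0)$. Its interior states are pairs $(y,h)$ with $y$ interior, where either $h=0$, or $h>1$ and $g(y)>0$. Its weights are

$$b'(y,0)=\lambda b(y),\qquad b'(y,h)=\lambda h\quad(h>1).$$

Its kernel is given by Algorithm 1, where $(1-1/H)_+$ means 0 when $H\le1$.

> **Algorithm 1: a draw from $K'((y,h),\cdot)$.**
>
> 1. If $h=0$, replace $y$ by one draw from $K(y,\cdot)$, and fail if that draw fails. If $h>1$, replace $y$ by a retry from $y$.
> 2. With probability $1/\lambda$, go to step 3. Otherwise, fail if $y$ is terminal, and probe $y$ if it is not. With probability $H\wedge1$, replace $y$ by a retry from $y$ and repeat step 2. With the remaining probability, fail.
> 3. If $y$ is terminal, return $y$. If not, return $(y,0)$ with probability $1/\lambda$. In the remaining case, probe $y$, return $(y,H)$ with probability $(1-1/H)_+$, and otherwise fail.

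Next we define the *base system* for a horizon $r\le n$. It depends on $\zeta\in(0,1)$ and on positive numbers $z_0=1,z_1,\dots,z_{r-1}$, and we set $z_r=z_{r-1}$. Its states are the pairs $(t,x)$ with $x\in\mathsf B_t$ and $t\le r$. Its weights are $b(t,x)=z_{t+1}/z_t$. A draw from $K$ is one call, except that a survivor at time $r$ is kept only with probability $\zeta$.

The full algorithm has inputs $\varepsilon\in(0,1/100]$, an integer $\lambda\ge8$, a number $\Lambda\ge1$ and a bounded measurable test function. Set

$$
m=1+(\lambda+1)\lceil\log_2\lambda\rceil,\qquad R=m^2,\qquad N_0=\lceil\varepsilon^{-2}\rceil+2,
$$

$$
J=\min\{j\ge1:\ 3n\Lambda^{\lambda+1}(4/\lambda)^j\le\varepsilon\},\qquad \zeta=\frac{\varepsilon}{2^{J+1}\Lambda}.\tag{3}
$$

Reduce the base system $J$ times, and let $(b_j,K_j)$ be the system after $j$ reductions. A *run* begins at the start and draws from $K_J$ until it fails or reaches $\partial$. For a test function $\varphi$, its *value* is 0 on failure. Otherwise its value is $\varphi$ at the endpoint times the product of the weights $b_J$ met along the way. A run is a *hit* if its first draw lands in $\partial$.

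> **Algorithm 2: Nested Alive Filter.**
>
> *Subroutine* $\mathrm{Est}(r,\varphi)$. Make runs for horizon $r$ until the $N_0$th hit. Discard the last run, average the other values, and divide by $\zeta z_{r-1}$.
>
> 1. For $r=1,\dots,n-1$, compute the median of $2\lceil4\log(n/\varepsilon)\rceil+1$ independent copies of $\mathrm{Est}(r,1)$. Use its reciprocal as $z_r$ at all later horizons.
> 2. Return $\hat Z(\varphi)=\mathrm{Est}(n,\varphi)$.

#### 2.3.1 Some Remarks

Suppose that a draw from $K$ uses $s$ slots, including the slot of its input, which it may overwrite. Then a draw from $K'$ uses $s+1$: one slot holds $y$ while the others work on copies of it. Hence Algorithm 2 uses $J+1$ slots. Its side memory consists of $O(n+J^2+\log(1/\varepsilon))$ real numbers.

Jasra et al. (2013, Section 2.3.1) consider giving each particle its own retry loop. They set the idea aside because a poor particle can make the loop very long. Here a loop is entered with probability at most proportional to its chance of success, which cancels this cost in expectation.

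Roughly speaking, Algorithm 1 stops at $y$ with appreciable probability only when $g(y)>1$. In that case $y$ is worth more than its average successor. So each reduction moves the stopping points towards more valuable states, and the proof shows that this cannot go on for long.

## 3 Theoretical Results

### 3.1 Assumptions and Notations

Write $p_t=Z_t/Z_{t-1}$, with $Z_0=1$, and $\tau=\sum_{t=1}^n1/p_t$. Let $\pi_r$ be the law of the path conditioned on survival to time $r$. Let $h_{t,s}(x)$ be the probability of surviving steps $t+1,\dots,s$ from $X_t=x$. We use two assumptions, separately.

- $(A_{N,\varepsilon})$: the alive filter satisfies $\mathbb P\big(\max_{t\le n}|Z_t^N/Z_t-1|>\varepsilon\big)\le\varepsilon$.
- $(B_\kappa)$: for all $t<s\le n$ and $x,y\in\mathsf B_t$, we have $h_{t,t+1}(x)\ge1/4$ and $h_{t,s}(x)\le\kappa h_{t,s}(y)$.

The first says only that the alive filter works. The ratio bound in the second is the consequence of mixing that is usually used to control variances.

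An algorithm *succeeds within $T$ calls* if, with probability at least $3/4$, it stops after at most $T$ calls and returns a number in $[Z_n/2,3Z_n/2]$. Let $\mathcal C(n,S,\kappa)$ be the least $T$ for which some algorithm with $S$ slots does this on every model satisfying $(B_\kappa)$.

For a system, let $\Gamma=\sum_{k\ge0}\delta_oQ^k$, and let $\Gamma^\circ$ be its restriction to the interior. The sum has finitely many terms because time increases. A finite function $f\ge0$ is *superharmonic* if $Qf\le f$. A subscript $j$ refers to the system after $j$ reductions, and every start is written $o$.

The *lift* of $f$ to the reduced system is

$$f^\sharp(y,0)=f(y),\qquad f^\sharp(y,h)=f(y)\,h/g(y)\quad(h>1),\qquad f^\sharp=f\text{ on }\partial.$$

For $f$ on the base system, write $f_j$ for its $j$-fold lift. Then $f_j=\xi_jf$, where $\xi_j>0$ is the $j$-fold lift of the constant 1 and $f$ is evaluated at the underlying base state.

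In the base system, $\Gamma$ equals $z_tZ_t\hat\eta_t$ at time $t<r$, and equals $\zeta z_{r-1}Z_r\hat\eta_r$ on $\partial$. Define

$$w=\frac1{\Gamma(\partial)}\sum_{k\ge0}Q^k\mathbb I_\partial .$$

Then $Qw=w$ off $\partial$, $w(o)=1$, and $w=1/\Gamma(\partial)$ on $\partial$. On the interior, $w(t,x)=h_{t,r}(x)/(z_tZ_r)$, so $\Gamma^\circ(w)=r-1$.

The base system is *well scaled* if $z_tZ_t\in[1/2,2]$ for all $t<r$. In that case

$$
\Gamma^\circ(1)\le2n,\qquad \zeta p_r/2\le\Gamma(\partial)\le2\zeta,\qquad b\ge1/4.\tag{4}
$$

### 3.2 Logarithmically Many Particles

The technical results for this section are in Appendix A.

**Proposition 3.1.** *On every model, Algorithm 2 stops almost surely, $\hat Z(1)>0$, and $\mathbb E[\hat Z(\varphi)]=Z_n\hat\eta_n(\varphi)$.*

*Suppose also that every well-scaled base system with horizon $r\le n$ has a superharmonic function $v$ such that $v\ge w$ everywhere, $v\ge1$ on the interior, and*

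$$\pi_r\big(v(t,X_t)>\Lambda\text{ for some }0<t<r\big)\le3\varepsilon.\tag{5}$$

*Then $\mathbb E|\hat Z(\varphi)-Z_n\hat\eta_n(\varphi)|\le14\varepsilon\|\varphi\|_\infty Z_n$. With probability at least $1-2\varepsilon$, the number of calls is at most*

$$C\varepsilon^{-4}\log(n/\varepsilon)\,\Lambda\,[2\lambda(R+2)]^J\,\tau^2,\tag{6}$$

*where $C$ is an absolute constant.*

*Proof.* **Step 1: unbiasedness.** By Lemma A.1, $\Gamma_J=\Gamma$ on $\partial$. The mean value of a run is therefore $\zeta z_{r-1}Z_r\hat\eta_r(\varphi)$. The same lemma shows that hits have positive probability, and Lemma A.2 shows that runs end almost surely.

By the inverse sampling facts, $\mathrm{Est}(r,\varphi)$ is unbiased for $Z_r\hat\eta_r(\varphi)$, whatever the $z_t$ are. It is positive for $\varphi=1$ because $N_0-1$ hits are retained. This proves the first assertion.

**Step 2: almost all the terminal mass comes from hits.** Fix a well-scaled base system and put

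$$\beta=1-Q_J(o,\partial)/\Gamma(\partial).$$

We show that $\beta\le5\varepsilon$.

By Lemma A.3(i), $w_J$ is superharmonic. Backward induction on time then gives $\sum_kQ_J^k(x,\partial)/\Gamma(\partial)\le w_J(x)$. Hence $\beta$ is at most the integral of $w_J$ over the interior with respect to $Q_J(o,\cdot)$.

Let $\mathsf A$ be the set of interior base states with $v>\Lambda$. Define $f$ backwards in time by $f=0$ on $\partial$, $f=w$ on $\mathsf A$, and $f=Qf$ elsewhere. Then $f\le w$, so $f$ is superharmonic. Decomposing paths at their first visit to $\mathsf A$ shows that $f(o)$ is the probability in (5).

On the interior, $w\le f+w\mathbb I_{\{v\le\Lambda\}}$. Since $Q_Jf_J(o)\le f(o)\le 3\varepsilon$, we obtain

$$\beta\le3\varepsilon+\Gamma_J^\circ\big(\xi_Jw\,\mathbb I_{\{v\le\Lambda\}}\big).\tag{7}$$

Set $\theta=2^{J/(\lambda+1)}$, so that $\theta^{m-1}\ge\lambda^J$. We split the last term of (7) according to whether $\xi_J>\theta$.

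Lemmas A.1 and A.3(iii), applied to the successive lifts of $w^{1/m}$, give $\Gamma_J^\circ(\xi_J^mw)\le2^Jn$. So the set $\{\xi_J>\theta\}$ contributes at most

$$\theta^{1-m}2^Jn\le n(2/\lambda)^J.$$

On $\{\xi_J\le\theta,\ v\le\Lambda\}$ we have

$$\xi_Jw\le v_J\le(\Lambda\theta)^{\lambda+1}v_J^{-\lambda}.$$

Put $\Psi_j=\Gamma_j^\circ(v_j^{-\lambda})$. Note that $\Gamma_j^\circ Q_j\le\Gamma_j-\delta_o$, and that $v_j\ge1/\Gamma(\partial)$ on $\partial$. Lemmas A.1 and A.3(ii) therefore give

$$\Psi_{j+1}\le\frac{\Psi_j+\Gamma_j^\circ Q_j(v_j^{-\lambda})}{\lambda}\le\frac{2\Psi_j+\Gamma(\partial)^{\lambda+1}}{\lambda}.$$

By (4) and $v\ge1$, it follows that $\Psi_J\le2n(2/\lambda)^J+(2\zeta)^{\lambda+1}$. Substituting in (7) and using (3),

$$\beta\le3\varepsilon+3n\Lambda^{\lambda+1}(4/\lambda)^J+(2\zeta\Lambda\theta)^{\lambda+1}\le5\varepsilon.$$

**Step 3: error of the subroutine.** The hits contribute $b_J(o)\hat p\,\bar\varphi$ to the average of the values. Here $\hat p$ is the inverse sampling estimate of $K_J(o,\partial)$, and $\bar\varphi$ is the mean of $\varphi$ over $N_0-1$ i.i.d. hits. By (2), this term is within $2\varepsilon\|\varphi\|_\infty\Gamma(\partial)$ of its expectation in $\mathbb L_1$.

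The contribution of the other runs has mean absolute value at most $\beta\|\varphi\|_\infty\Gamma(\partial)$, because the stopped average is unbiased. Hence

$$\mathbb E|\mathrm{Est}(r,\varphi)-Z_r\hat\eta_r(\varphi)|\le(2\varepsilon+2\beta)\|\varphi\|_\infty Z_r\le12\varepsilon\|\varphi\|_\infty Z_r.\tag{8}$$

**Step 4: cost of the subroutine.** Let $a_j(x)$ be the mean number of calls in a draw from $K_j(x,\cdot)$, and put $\alpha_j=b_ja_j$. In the base system, $\Gamma(\alpha_0)=\sum_{t<r}z_{t+1}Z_t\le2\tau$.

By (4) and $J\ge1$, we have $b_J\ge1$. Using Lemma A.2, the mean cost of a run is thus

$$\sum_kK_J^ka_J(o)\le\frac{\Gamma_J(\alpha_J)}{b_J(o)}\le\frac{2\tau[\lambda(R+2)]^J}{b_J(o)}.$$

The mean number of runs is $N_0b_J(o)/[(1-\beta)\Gamma(\partial)]\le4N_0b_J(o)/(\zeta p_r)$. By Wald's identity, the mean cost of the subroutine is at most

$$8N_0[\lambda(R+2)]^J\tau/(\zeta p_r).\tag{9}$$

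**Step 5: learning the $z_t$.** If the system at horizon $r$ is well scaled, then by (8) each copy of $\mathrm{Est}(r,1)$ lies in $[Z_r/2,3Z_r/2]$ with probability at least $3/4$. By Hoeffding's inequality, the median lies outside this interval with probability at most $\varepsilon/n$. So all the systems are well scaled with probability at least $1-\varepsilon$.

Whatever the $z_t$ are, the conditional $\mathbb L_1$ error of the final estimate is at most $2\|\varphi\|_\infty Z_n$, by Step 1. Together with (8), this gives the constant 14.

Finally, sum (9) over all uses of the subroutine before the first badly scaled system, and apply Markov's inequality at level $\varepsilon$. This gives (6). ∎

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $n\ge1$, $N\ge3$ and $\varepsilon\in(0,1/100]$, and run Algorithm 2 with $\lambda=8$ and $\Lambda=8n^2N/\varepsilon$. It uses at most $C\log(nN/\varepsilon)$ slots and is unbiased on every model. On every model satisfying $(A_{N,\varepsilon})$,*

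$$\mathbb E|\hat Z(\varphi)-Z_n\hat\eta_n(\varphi)|\le14\varepsilon\|\varphi\|_\infty Z_n,$$

*and with probability at least $1-2\varepsilon$ it makes at most $(nN/\varepsilon)^C\tau^2$ calls.*

*Proof.* In a well-scaled base system, take

$$v=w+\sum_{k\ge0}Q^k\mathbb I_{\text{interior}}.$$

This function is superharmonic, dominates $w$, and is at least 1 on the interior. For $0<t<r$,

$$\hat\eta_t(v(t,\cdot))=\frac1{z_tZ_t}\Big(1+\sum_{s=t}^{r-1}z_sZ_s\Big)\le4n.$$

By Markov's inequality, $\sum_{0<t<r}\hat\eta_t(v(t,\cdot)>\Lambda)\le4n^2/\Lambda=\varepsilon/(2N)$. Lemma A.4 now gives (5). Since $J=O(\log(nN/\varepsilon))$ and $R$ is an absolute constant, Proposition 3.1 completes the proof. ∎

**Remark 3.1.** On the event that the alive filter is accurate,

$$\frac{N-1}{T_t-1}\le p_t\,\frac{1+\varepsilon}{1-\varepsilon}\quad\text{for every }t.$$

So it makes at least $W/2$ calls, where $W=N\tau\ge nN$. Theorem 3.1 thus replaces a successful filter of work $W$ by one with $O(\log(W/\varepsilon))$ particles and work $(W/\varepsilon)^{O(1)}$.

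**Remark 3.2.** The estimate $\hat Z(1)$ is positive and unbiased on every model. Using it in a pseudo-marginal Metropolis–Hastings algorithm (Andrieu & Roberts 2009) therefore preserves the exact ABC posterior. This remains true if $(A_{N,\varepsilon})$ fails at some parameter values.

### 3.3 A Lower Bound for All Algorithms

The technical results for this section are in Appendix B.

**Theorem 3.2.** *Let $D\ge S\ge1$ and $L$ be integers, and let $\delta\in(0,1/2]$. Suppose that*

$$\delta^2L\ge32\log(8/\delta),\qquad n\ge4L^D,\qquad\kappa\ge4e^{3\delta D}.$$

*Then*

$$\log\mathcal C(n,S,\kappa)\ge(D-S+1)\,\delta^2L/128.$$

*Proof.* Put $q=e^{-\delta^2L/32}$, so that $q\le\delta/8\le1/16$.

**The models.** Time is arranged in nested *blocks*. A block of level 0 is an opening step followed by a closing step. A block of level $j\ge1$ is an opening step, then $L$ blocks of level $j-1$, then a closing step. We use one block of level $D$, which has at most $4L^D$ steps, and pad it to length $n$ with steps that never kill.

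An opening step never kills, and draws a fair sign $\sigma=\pm1$ for its block. The state is the list of signs drawn so far. Blocks of level 0 are *good*. A higher block is good if at least $(1/2+\delta/4)L$ of its $L$ sub-blocks are good and have sign $+1$.

The closing step of a block of level below $D$ is survived with probability

$$\tfrac12\big(1+\delta\sigma\,\mathbb I_{\{\text{the block is good}\}}\big).$$

There are two models, which differ only at the closing step of the top block. In model 0, that step is survived with probability $1/4$. In model 1, it is survived surely if the top block is good, and with probability $1/4$ otherwise. By Lemma B.1, both models satisfy $(B_\kappa)$, and their normalizing constants differ by a factor greater than 3.

**Hiding the states.** Suppose that an algorithm with $S$ slots succeeds within $T$ calls on the whole class, and stop it after $T$ calls. Append to every surviving state a fresh uniform element of $\{1,\dots,8T^2\}$. Then rename the surviving states at each time by an independent uniform permutation, and give all killed states the same name. For every choice of permutations, this preserves $(B_\kappa)$ and $Z_n$.

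With probability at least $7/8$, the appended elements are all distinct. As long as they are, each observed name is uniform among the unused names for its time. The algorithm can therefore be coupled, with failure probability at most $1/8$, to a *blind* algorithm that invents the names and observes only whether each call survives.

**Conclusion.** The success intervals for the two models are disjoint. So the output laws of the original algorithm, averaged over the permutations, are at total variation distance at least $1/2$. Those of the blind algorithm are at distance at least $1/4$.

The two blind executions can be coupled to agree until a closing call is made on a good top block. By Lemma B.2, such a call occurs with probability at most $T(2q)^k$, where $k=D-S+1$. Since $2q\le q^{3/4}$ and $q^{1/2}\le1/4$,

$$T\ge\tfrac14(2q)^{-k}\ge q^{1/2-3k/4}\ge q^{-k/4}.\qquad∎$$

### 3.4 The Number of Particles

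**Theorem 3.3.** *The following statements hold as $n\to\infty$.*

1. *Let $8\le\kappa_n\le n$ and $s_n=\log n/\log(2\log n/\log\kappa_n)$. There is an absolute constant $C$ such that $\mathcal C(n,\lceil Cs_n\rceil,\kappa_n)\le n^C$. If $1\le S_n=o(s_n)$, then $\mathcal C(n,S_n,\kappa_n)$ grows faster than every power of $n$.*
2. *Fix $\kappa\ge8$ and put $\ell_n=\log n/\log\log n$. There is a sequence $S_n=(1+o(1))\ell_n$ with $\mathcal C(n,S_n,\kappa)\le n^{5+o(1)}$. If $1\le S_n\le(1/2-a)\ell_n$ for a fixed $a>0$, then $\mathcal C(n,S_n,\kappa)$ grows faster than every power of $n$.*
3. *For fixed $\kappa\ge8$ and $S\ge1$, we have $\log\mathcal C(n,S,\kappa)=\Theta(n^{1/S})$.*

*Proof.* **Upper bounds.** Under $(B_\kappa)$ we have $\tau\le4n$. Since $\hat\eta_t(h_{t,r})=Z_r/Z_t$, a well-scaled base system has $1/(2\kappa)\le w\le2\kappa$ on the interior. So Proposition 3.1 applies with $v=2\kappa w$ and $\Lambda=4\kappa^2$. Take $\varepsilon=1/200$. By Markov's inequality, the probability of exceeding (6) or having relative error above $1/2$ is at most $30\varepsilon<1/4$.

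For part 1, let $u=\log n/\log\kappa_n\ge1$ and $\lambda=8\lceil u\rceil$. Then $\Lambda^{\lambda+1}\le\kappa_n^{51u}=n^{51}$, so (3) gives $(\lambda/4)^J\le n^{O(1)}$. As $\lambda/4\ge2u$, we get $J=O(s_n)$. The factor $2\lambda(R+2)$ is at most a fixed power of $\lambda/4$, so (6) is polynomial.

For part 2, take $\lambda=\max(8,\lceil\ell_n\rceil)$. Then $\Lambda^{\lambda+1}=n^{o(1)}$, which gives $J=(1+o(1))\ell_n$ and $\lambda^J=n^{1+o(1)}$. Since $2\lambda(R+2)=\lambda^{3+o(1)}$, the bound (6) is $n^{5+o(1)}$.

The upper bound in part 3 is Lemma C.2.

**Lower bounds.** In each case we apply Theorem 3.2 with $L=\lfloor(n/4)^{1/D}\rfloor$ and $n$ large.

For part 1, take $D=2S_n$ and $\delta=\min\{1/2,\log\kappa_n/(9D)\}$. Then $4e^{3\delta D}\le4\kappa_n^{1/3}\le\kappa_n$. Put $x=(\log n)/D$. The hypothesis says that $x/\log(2u)\to\infty$, so in particular $x\to\infty$. Eventually $\delta\ge1/(2u)$ and $L\ge e^x/4$, and hence

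$$\delta^2L\ge e^{x/2}\ge32\log(8/\delta).$$

Theorem 3.2 gives $\log\mathcal C\ge(\log n)\,e^{x/2}/(256x)$, which is of larger order than $\log n$.

For part 2, take $D=\lfloor(1-a)\ell_n/2\rfloor$ and $\delta=1/(5D)$, so that $4e^{3\delta D}<8$. We have $n^{1/D}\ge(\log n)^{2+2a}$, so eventually $\delta^2L\ge(\log n)^{2a}\ge32\log(8/\delta)$. Also $D-S_n+1\ge a\ell_n/2$. Therefore $\log\mathcal C\ge a\ell_n(\log n)^{2a}/256$, which is of larger order than $\log n$.

For part 3, take $D=S$ and $\delta=1/(5S)$. ∎

**Remark 3.3.** Part 1 shows that the logarithm in Theorem 3.1 is optimal. Under $(B_\kappa)$, consider the martingale

$$\frac{Z_t^N}{N-1}\sum_ih_{t,r}(x_t^i),\qquad t\le r.$$

By (2) and the independence of the hits, each step multiplies its second moment by at most

$$\frac{N-1}{N-2}\Big(1+\frac\kappa{N-1}\Big)=1+\frac{\kappa+1}{N-2}.$$

Chebyshev's inequality and a union bound over $r$ then give $(A_{N,\varepsilon})$ for some $N=O(\kappa n^2/\varepsilon^3)$. With $\kappa=n$, the alive filter thus works with polynomial $N$ and $\tau\le 4n$. Yet no algorithm with $o(\log n)$ slots has polynomial cost on this class.

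## 4 Summary

Whenever the alive filter is accurate up to time $n$, logarithmically many stored particles suffice at polynomial overhead. In the worst case this order is necessary.

Three questions remain. First, the exponent in Theorem 3.1 is large, so the theorem settles a complexity question without yet giving a practical method. Second, the leading constant in Theorem 3.3(2) is located only between $1/2$ and 1. Third, the lower bounds exclude the replay of random seeds, and the hard models have long memory. We claim no lower bound for replayable simulators or for uniformly mixing kernels.

## A Technical Results for the Nested Filter

Consider a system and its reduction. For non-terminal $y$, let $H$ be the result of a probe at $y$, and define

$$
U(y,\cdot)=(1-\lambda^{-1})\,\mathbb E[H\wedge1]\,P(y,\cdot),
$$

$$
\Pi(y,\cdot)=\lambda^{-1}\delta_{(y,0)}+(1-\lambda^{-1})\,\mathbb E\big[(1-1/H)_+\,\delta_{(y,H)}\big],
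$$

$$
F((y,0),\cdot)=Q(y,\cdot),\qquad F((y,h),\cdot)=hP(y,\cdot)\quad(h>1).
$$

On $\partial$, let $U=F=0$ and let $\Pi$ be the identity. Put $U^*=\sum_{k\ge0}U^k$.

In Algorithm 1, step 1 has kernel $\lambda F/b'$. A repetition of step 2 has kernel $U$, and leaving through step 3 has kernel $\Pi/\lambda$. Also $(H\wedge1)+(H-1)_+=H$ and $\mathbb E[H]=g(y)$. These facts give

$$Q'=FU^*\Pi,\qquad Q=U+\Pi F.\tag{10}$$

**Lemma A.1.** *We have $\Gamma'FU^*=\Gamma-\delta_o$ and $\Gamma'^\circ=\Gamma^\circ\Pi$, and $\Gamma'=\Gamma$ on $\partial$. If $\Gamma(\partial)>0$, then $Q'(o,\partial)>0$.*

*Proof.* Expand the powers of $Q=U+\Pi F$ and group the terms by the number of factors $\Pi F$. This gives

$$\Gamma-\delta_o=\delta_oQU^*\sum_{k\ge0}(\Pi FU^*)^k=\delta_{(o,0)}\sum_{k\ge0}(FU^*\Pi)^kFU^*=\Gamma'FU^*.$$

Multiplying by $\Pi$ yields $(\Gamma-\delta_o)\Pi=\Gamma'-\delta_{(o,0)}$. Restricting this to the interior and to $\partial$ gives the next two identities.

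Each $U(y,\cdot)$ is a positive multiple of $Q(y,\cdot)$. So $\delta_oQU^*$ and $\Gamma-\delta_o$ have the same null sets, which proves the last claim. ∎

**Lemma A.2.** *Let $\alpha=ba$, where $a(x)$ is the mean number of calls in a draw from $K(x,\cdot)$, and set $\alpha=0$ on $\partial$. Define $\alpha'$ in the same way for the reduction. Then $\Gamma'(\alpha')\le\lambda(R+2)\Gamma(\alpha)$.*

*Proof.* A probe at $y$ has mean cost $R\alpha(y)$. When $g(y)>0$, a retry has mean cost $\alpha(y)/g(y)$ by Wald's identity. When $g(y)=0$, no retry is made.

So the mean cost of step 1, multiplied by $b'$, is $\lambda\alpha^\sharp$. Each later arrival at a state $y$ causes at most one probe, and causes a retry with probability at most $\mathbb E[H]=g(y)$. Its mean cost is thus at most $(R+1)\alpha(y)$. The mean measure of arrivals is $\lambda FU^*/b'$. Hence

$$\alpha'\le\lambda\big[\alpha^\sharp+(R+1)FU^*\alpha\big].$$

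Since $\mathbb E[(H-1)_+]\le g$, we have $\Pi\alpha^\sharp\le\alpha$. Integrate the display against $\Gamma'$ and apply Lemma A.1. ∎

**Lemma A.3.** *Let $f\ge0$ be finite.*

*(i) If $f$ is superharmonic, then $f^\sharp$ is superharmonic for the reduction.*

*(ii) If $f$ is positive and superharmonic, then on the interior*

$$\Pi\big((f^\sharp)^{-\lambda}\big)\le\lambda^{-1}\big[f^{-\lambda}+Q(f^{-\lambda})\big].$$

*(iii) If $m\ge1$ is an integer and $R\ge m^2$, then $\Pi((f^\sharp)^m)\le2f^m$.*

*Proof.* Where $g=0$ we have $H=0$, and the pointwise bounds needed below are immediate. So we work at a state with $g>0$.

(i) Since $Pf\le f/g$,

$$Uf+\Pi f^\sharp\le\frac f\lambda+\Big(1-\frac1\lambda\Big)\frac fg\,\mathbb E\big[(H\wedge1)+(H-1)_+\big]=f.$$

Iterating gives $U^*\Pi f^\sharp\le f$. By (10), $Q'f^\sharp\le Ff\le f^\sharp$.

(ii) For $h>1$, Bernoulli's inequality gives

$$(1-1/h)h^{-\lambda}=\frac{h-1}{h^{\lambda+1}}\le\frac1\lambda\le\frac h\lambda.$$

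Therefore

$$\Pi\big((f^\sharp)^{-\lambda}\big)\le\lambda^{-1}f^{-\lambda}+\lambda^{-1}g\,(f/g)^{-\lambda}.$$

By superharmonicity and Jensen's inequality, $(f/g)^{-\lambda}\le(Pf)^{-\lambda}\le P(f^{-\lambda})$. The claim follows because $gP=Q$.

(iii) Let $X=RH\sim\mathrm{Poisson}(Rg)$. If $H>1$, then $X>m^2$, and so $X^m\le2X(X-1)\cdots(X-m+1)$. This falling factorial has mean $(Rg)^m$. Thus $\mathbb E[(H/g)^m\mathbb I_{\{H>1\}}]\le2$, which gives the claim. ∎

**Lemma A.4.** *Assume $(A_{N,\varepsilon})$ with $\varepsilon\le1/2$, and let $r\le n$. If measurable sets $\mathsf A_t\subset\mathsf B_t$ satisfy $\sum_{0<t<r}\hat\eta_t(\mathsf A_t)\le\varepsilon/(2N)$, then*

$$\pi_r(X_t\in\mathsf A_t\text{ for some }0<t<r)\le3\varepsilon.$$

*Proof.* Run the alive filter, and let $\Omega_0$ be the event that $|Z_t^N/Z_t-1|\le\varepsilon$ for all $t\le n$. By (1), the probability that $\Omega_0$ occurs and some retained particle lies in some $\mathsf A_t$ is at most

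$$\sum_{0<t<r}\mathbb E\Big[\frac{2Z_t^N}{Z_t}\sum_i\mathbb I_{\mathsf A_t}(x_t^i)\Big]\le\varepsilon.$$

So with probability at least $1-2\varepsilon$, every ancestral line avoids these sets and $Z_r^N\ge(1-\varepsilon)Z_r$. Apply the path version of (1) to the indicator of avoiding them. It shows that avoidance has $\pi_r$-probability at least $(1-2\varepsilon)(1-\varepsilon)\ge1-3\varepsilon$. ∎

## B Technical Results for the Lower Bound

We use the notation of the proof of Theorem 3.2.

**Lemma B.1.** *Both models satisfy $(B_\kappa)$. The normalizing constant of model 1 is more than three times that of model 0.*

*Proof.* Every step is survived with probability at least $1/4$. The ratio bound is trivial for $t=0$, so let $t\ge1$.

Up to a power of 2 that does not depend on $x$, $h_{t,s}(x)$ is an expectation over independent fair future signs. The integrand is a product with one factor for each block that closes in $(t,s]$. The factor of the top block lies in $[1/2,2]$, and every other factor is $1+\delta\sigma\mathbb I_{\{\text{good}\}}$.

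At most $D$ blocks below the top are open at time $t$. Bound their factors pointwise by $1\pm\delta$, and bound the top factor pointwise as well. The product of the remaining factors has mean one. Indeed, a sign enters only its own factor and the factors of enclosing blocks, so the signs can be integrated out in order of decreasing level. Hence

$$\frac{h_{t,s}(x)}{h_{t,s}(y)}\le4\Big(\frac{1+\delta}{1-\delta}\Big)^D\le4e^{3\delta D}\le\kappa.$$

Let $\rho_j$ be the probability that a block of level $j$ is good, given survival until just before its closing step. We claim that $\rho_j\ge1-\delta/8$, which holds for $j=0$.

Given survival, the sub-blocks of a block of level $j+1$ are independent. Each is good with sign $+1$ with probability $\rho_j(1+\delta)/2\ge1/2+3\delta/8$. Hoeffding's inequality gives $1-\rho_{j+1}\le q\le\delta/8$, proving the claim. The ratio of the normalizing constants is $1+3\rho_D>3$. ∎

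**Lemma B.2.** *In model 0, a blind algorithm with $S\le D$ slots and at most $T$ calls makes a closing call on a good top block with probability at most $T(2q)^{D-S+1}$.*

*Proof.* Each call that performs an opening step creates an *instance* of the corresponding block, with its own sign. An instance *occupies* a slot if that slot holds the state produced by this call, or a descendant of that state. The *children* of an instance are the instances of its $L$ sub-blocks that descend from it.

An instance is *tested* when its closing step is first called from a state in which its block is good. Its *width* is then the largest number of slots it has occupied simultaneously before that call.

We may postpone drawing each sign until its instance is tested. This is because survival probabilities and goodness depend only on the signs of instances that have been tested. Each sign is then fair and independent of everything that precedes its test.

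Let $E(j,s)$ be the expected number of instances of level $j$ that are tested with width at most $s$. Clearly $E(j,0)=0$ and $E(0,s)\le T$. We claim that, for $j,s\ge1$,

$$E(j,s)\le\tfrac12E(j-1,s-1)+qE(j-1,s).\tag{11}$$

Fix an instance $I$ of level $j$, indexing instances by their order of creation. Call the test of a child of $I$ *full* if the child has width exactly $s$ and $I$ has not yet occupied more than $s$ slots at once. Whether a test is full is determined before its sign is drawn.

There are at most $L$ full tests. To see this, note that before a full test there is a moment when the child occupies every slot that $I$ occupies. From then on, every stored descendant of $I$ descends from that child. No other child in the same position can occupy a slot again, so each of the $L$ positions has at most one full test.

Now suppose that $I$ is tested with width at most $s$. At least $(1/2+\delta/4)L$ of its children were tested earlier and received sign $+1$. Each of these tests was full or had width at most $s-1$. Since $\delta L\ge8$, one of the following holds:

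- at least two children of $I$ are tested with width at most $s-1$;
- at least $(1/2+\delta/8)L$ full tests give sign $+1$.

Every child has a unique parent. So the probabilities of the first event, summed over $I$, total at most $\frac12E(j-1,s-1)$.

For the second event, condition on the history just before the first full test. The signs drawn at the full tests, padded with fresh signs to length $L$, are i.i.d. and fair. By Hoeffding's inequality, the event has conditional probability at most $q$. The probabilities that a first full test occurs sum over $I$ to at most $E(j-1,s)$. This proves (11).

Since $2q\le1$, induction on $j$ in (11) gives $E(j,s)\le T(2q)^{j-s+1}$ for all $s\ge1$. Every width is at most $S$, so the probability in the statement is at most $E(D,S)$. ∎

## C Technical Results for a Fixed Number of Particles

The first lemma combines inverse sampling with a randomized acceptance rule, in the spirit of Kudlicka et al. (2020). Keeping the last hit means that no earlier hit has to be stored.

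**Lemma C.1.** *Suppose that we can draw i.i.d. pairs $(Y,W)$ with $W\ge0$, $\mathbb E[W]=\mu>0$ and $\mathbb E[W^2]\le A\mu^2$, where only $A\ge1$ is known. Put $k=\lceil12A^2\rceil$. With at most $2k^2$ draws on average, we can produce $(Y',W')$, where $Y'$ comes from the last draw, such that for all bounded $f$*

$$\mathbb E[W'f(Y')]=\mathbb E[Wf(Y)],\qquad\mathbb E[W'^2]\le2\mu^2.$$

*Proof.* Let $V$ be the sum of the weights of $k$ pilot draws. Declare each later draw a hit with probability $W/(W+V)$, where $0/0=0$. Stop at the $k$th hit $(Y',W_*)$ and set $W'=\hat p\,(W_*+V)$, with $\hat p$ the inverse sampling estimate.

Condition on $V$, and let $p$ be the hit probability. The Cauchy–Schwarz and Jensen inequalities give

$$\frac{\mu}{A\mu+V}\le p\le\frac\mu{\mu+V}.$$

The last hit is independent of $\hat p$. So (2) gives the first identity, and also

$$\mathbb E[W'^2\mid V]\le\frac{k-1}{k-2}\,p\,(A\mu^2+V\mu)\le\frac{11}{10}\,\mu^2\Big(1+\frac{A\mu}{\mu+V}\Big).$$

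By Chebyshev's inequality,

$$\mathbb E\Big[\frac\mu{\mu+V}\Big]\le\frac2k+\mathbb P(V<k\mu/2)\le\frac{6A}k.$$

Hence $\mathbb E[W'^2]\le\frac{11}{10}\cdot\frac32\mu^2\le2\mu^2$. The mean number of draws is $k+k\,\mathbb E[1/p]\le k+k(A+k)\le2k^2$. ∎

**Lemma C.2.** *There is an absolute constant $C$ such that $\log\mathcal C(n,S,\kappa)\le CSn^{1/S}\log(2\kappa)$ for all $n,S,\kappa\ge1$.*

*Proof.* Let $L=\lceil n^{1/S}\rceil$, $A=(4\kappa^2)^L$ and $k=\lceil12A^2\rceil$. For each interval $(t,s]$ of length at most $L^j$, we construct a procedure that uses $j$ slots. From $x\in\mathsf B_t$, it returns $(Y,W)$ with

$$\mathbb E[Wf(Y)]=\mathbb E\Big[f(X_s)\prod_{i=t+1}^s\mathbb I_{\mathsf B_i}(X_i)\,\Big|\,X_t=x\Big],\qquad\mathbb E[W^2]\le A\,h_{t,s}(x)^2.$$

For $j=1$, simulate the chain in one slot and let $W$ be the indicator of survival. The moment bound holds because $h_{t,s}\ge4^{-L}$.

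For the inductive step, cut an interval of length at most $L^{j+1}$ into at most $L$ pieces of length at most $L^j$. Cross each piece by applying Lemma C.1 to its $j$-slot procedure, holding the starting state in one further slot. Multiply the resulting weights.

The first identity follows by conditioning. If $h^{(i)}$ is the survival function of piece $i$, then

$$\mathbb E[W^2]\le\prod_i2\big(\sup h^{(i)}\big)^2\le(2\kappa^2)^L\prod_i\big(\inf h^{(i)}\big)^2\le A\,h_{t,s}(x)^2.$$

Each level multiplies the mean cost by at most $2k^2L$.

Finally, average $\lceil32A\rceil$ independent weights from the $S$-slot procedure on $(0,n]$, reloading $x_0$ each time. The relative error exceeds $1/2$ with probability at most $1/8$. The cost exceeds $8\lceil32A\rceil(2k^2L)^S$ with probability at most $1/8$. Taking logarithms gives the claim. ∎
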